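# A Short Proof of False Discovery Rate Control for the Count-Space Mirror Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Perets and Mannor test hypotheses from finitely many null draws, using a mirror rule whose scores are fitted to the counts being tested. Their main theorem bounds the error of this rule in terms of the displacement $\delta$ that reflecting one null count causes in the scores. We give a short, self-contained proof. It uses no optional stopping theorem, influence expansion or score-lattice geometry. It also replaces their constant-order fallback bound by one that vanishes, and it removes a high-probability event from their FDR bound. The original argument uses two properties of the cutoff that are missing from its hypotheses. We make them explicit and show that, without them, the printed FDR claims are false.

## 1 Introduction

Suppose an analyst can afford only a few reference draws per hypothesis. She records how many draws exceed each test statistic, fits a score to these counts, and estimates her false discoveries by scoring the reflected counts. Justifying this raises three difficulties. First, reflecting one count changes the fit, and so every score. Second, the cutoff is selected from those same scores. Third, the false discovery proportion has a random denominator.

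Theorem 2 of Perets and Mannor [1] addresses these difficulties. Its proof occupies an appendix with eight lemmas, a proposition and three theorems, and it imports the Barber–Candès martingale lemma. We obtain each clause from a direct calculation of a paragraph or two. Three of the four error bounds come from one identity: reflecting a null count preserves expectations.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the theorem and compares it with the original, including the correction that the original needs. Appendix A lists the assumptions and Appendix B contains the whole proof. Appendix C gives the counterexample, which the proof does not use.

## 2 Preliminary Definitions and Related Works

**Error rates.** With $R$ rejections, of which $V$ are false, let $\mathrm{FDP}=V/(1\vee R)$, $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$ and $\mathrm{mFDR}=\mathbb EV/\mathbb ER$.

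**Mirror rules.** The threshold comes from the knockoff filter [3] and the kernel score from [2]. Leave-one-out proofs of exact control appear in [4]. The device of exchanging a threshold for an auxiliary one that agrees with it on the rejection event appears, for example, in [5]. Our Step 5 adapts these ideas. Approximate symmetry is treated by coupling in [7], and failures caused by dependent signs are given in [8]. The signs in our counterexample are independent.

**Stability.** Bounding the cross terms of a second moment by changing one observation is a classical technique in learning theory [9, 10]. Step 4 applies it after integrating over all cutoffs. Step 6 follows the convexity argument for regularized kernel estimators in [10].

**What we retain from [1].** The flip identity is theirs, and Step 2 condenses their slack and proximity lemmas. Step 3 keeps their telescoping over ranks but caps the ratio, which makes their high-probability event unnecessary. Steps 4–6 replace their arguments. We know of no other proof of their theorem.

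## 3 Problem Setup and Methods

Hypothesis $i\le N$ has a location, a budget $m_i\ge1$ and a count $k_i\in\{0,\dots,m_i\}$. We condition on the locations, the budgets and the null set $\mathcal H_0$, and write $n=|\mathcal H_0|\ge1$. For $0<a<1<b$, the working likelihoods are
$$P_0(k,m)=\frac1{m+1},\qquad P_1(k,m;b)=\binom mk\frac{B(k+a,m-k+b)}{B(a,b)}.$$

**The fit.** Two pooled scalars $(\bar\alpha,\hat b)$ are estimated first. Write $P_{0,j},P_{1,j}$ for the likelihoods of the observed count, and $\alpha_j$ for the value of a surface at location $j$. The fitted surface $\hat\alpha$ minimizes
$$-\sum_j\log\big[\alpha_jP_{0,j}+(1-\alpha_j)P_{1,j}\big]+\lambda\|\alpha-\bar\alpha\|_{\mathcal H_K}^2+\gamma\sum_j\operatorname{dist}(\alpha_j,[0,1])^2.\tag{1}$$
The *plug-in* fit uses the raw counts. The *folded* fit uses only the values $\min(k_j,m_j-k_j)$ and their induced likelihoods.

**The scores.** Set
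$$g_i(k)=\frac{\hat\alpha_iP_0(k,m_i)}{\hat\alpha_iP_0(k,m_i)+(1-\hat\alpha_i)P_1(k,m_i;\hat b)},\qquad T_i=g_i(k_i),\qquad\tilde T_i=g_i(m_i-k_i).$$
As in [1], $g_i$ is treated as a probability that is nondecreasing in $k$. Clipping $\hat\alpha_i$ to $[0,1]$ in this formula, if necessary, ensures both properties.

**The displacement.** For any function $F$ of the data, $F^{(i)}$ denotes its value after the flip $k_i\mapsto m_i-k_i$ and a refit. Let $\beta_N$ and $|\Delta\hat b|$ be the largest changes that a null flip can cause in a value $\hat\alpha_j$ and in $\hat b$. Let $L,L_b$ be the Lipschitz constants of the score in these parameters. Then $\delta=L\beta_N+L_b|\Delta\hat b|$ satisfies
$$|g_j^{(i)}(k)-g_j(k)|\le\delta\qquad\text{for all }i\in\mathcal H_0\text{ and all }j,k.\tag{2}$$
The folded fit has $\delta=0$.

## 4 Decision Rule and FDR Control

**The mirror rule (Rule 2 of [1]).** Fix $\tau\in(0,1)$, and put $R(t)=\#\{i:T_i\le t\}$ and $A(t)=\#\{i:\tilde T_i\le t\}$. The cutoff $\hat t$ is the largest of the $2N$ scores that satisfies
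$$1+A(t)\le\tau R(t).\tag{3}$$
If none does, $\hat t$ is placed below all scores. The rule rejects $\{i:T_i\le\hat t\}$.

Rank the nulls by increasing $\min(T_i,\tilde T_i)$, breaking ties by index. Let $J$ be the number for which this minimum is at most $\hat t$. Let $B_i=\mathbf 1(k_i>m_i/2)$, with an independent fair coin used when $k_i=m_i/2$. Write $B_{(j)}$ for the value at rank $j$, and $S_j=B_{(1)}+\dots+B_{(j)}$. Define
$$H=\sum_{j=J+1}^n\frac1j\le\ln\frac nJ,\qquad\mathcal G=\{S_j\ge\sqrt\tau\,j/2\text{ for all }j>J\},$$
$$u=\min_{i\in\mathcal H_0}\max(T_i,\tilde T_i),\qquad\pi=\Pr(\hat t\ge u),\qquad\kappa=N/\mathbb ER.$$
Thus $\pi$ is the probability of *overlap*, in which some null has both scores at or below the cutoff.

**Theorem 1 (Error control for the mirror rule).** *Let Assumption 1 (uniform independent nulls) hold.*

*(a) Under boundary density and threshold stability (Assumptions 3 and 4),*
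$$\mathrm{mFDR}\le\tau+\tfrac12\kappa\rho(1+C_0)\,\delta.$$

*(b) Under ranking stability (Assumption 5),*
$$\mathrm{FDR}\le\tau+\pi+C_{\rm BC}\,\delta,\qquad C_{\rm BC}=\rho_0\,\mathbb E\Big[H\Big(4\cdot\mathbf 1_{\mathcal G}+\frac8\tau\mathbf 1_{\mathcal G^c}\Big)\Big].$$

*(c) Under boundary density, with neither stability hypothesis,*
$$\mathrm{mFDR}\le\tau+\kappa(1+\rho)(\delta+1/N)^{1/3}.$$

*(d) If $\delta=0$, as for the folded fit, then $\mathrm{FDR}\le\tau+\pi$.*

*(e) Under regularity of the fit (Assumption 2), the plug-in has $\delta=O(\max(1/N,1/\lambda))$.*

**The two implicit properties.** The FDR proofs in [1] use the identities $V=J-S_J$ and $\tilde V=S_J$, where $\tilde V$ counts null mirror scores at or below $\hat t$. Since $V+\tilde V-J$ is the number of overlapping nulls, these identities require $\pi=0$. Those proofs also treat $J$ as a stopping time for the filtration in the ranking hypothesis. With that property, their hypothesis implies our Assumption 5. Parts (a), (c) and (e) need neither property.

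**Recovering Theorem 2 of [1].** Part (e) is the stated rate, and (d) with $\pi=0$ is exact control. The mFDR results of [1] assume $\mathbb ER=\Theta(N)$, that is, $\kappa=O(1)$. Part (a) is then the bound $\tau+O(\delta)$, with the constant that their proof produces.

Part (b) gives
$$C_{\rm BC}\le4\rho_0\,\mathbb E\ln(n/J)+(8\rho_0/\tau)(1+\ln n)\Pr(\mathcal G^c).$$
The first term is the precise constant of [1], abbreviated there to $4$ when the other factors are of order one. It is derived there on an event where $S_j\approx j/2$, and the complement is discarded. Our second term accounts for the complement of $\mathcal G$ (see Remark 1). Whatever its probability, $C_{\rm BC}\le(8\rho_0/\tau)\,\mathbb E\ln(n/J)$.

The fallback in [1] is $\tau+O(\underline s)$, where the grid spacing $\underline s$ is a positive model constant. The slack in (c) is at most $\kappa(1+\rho)\underline s$ once $\delta+1/N\le\underline s^3$, and it tends to zero as $N,\lambda\to\infty$. Outside that range the fallback follows from $\mathrm{mFDR}\le1$, because $\underline s=\Theta(1)$.

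*Proof walkthrough.* Each null contributes $+1$, $0$ or $-1$ to the excess of false discoveries over null mirrors, and its own flip nearly reverses that contribution. At the cutoff, this cancellation gives (a). Integrated over all cutoffs, it makes different nulls nearly orthogonal, which gives (c). When $\delta=0$, a flip moves the "$1+$" in (3) from $A$ to $R$, which gives (d). Part (b) is a telescoping sum. Part (e) comes from subtracting two first-order conditions.

The two implicit properties cannot simply be omitted.

**Proposition 1 (Failure under overlap).** *For $\tau=0.1$, with the pooled scalars held constant, there are designs satisfying Assumptions 1–3 in which both the folded and the plug-in rule have $\mathrm{FDR}>0.1007$. In these designs the null ranking is deterministic, $J\ge1$ always, and the plug-in displacement $\delta$ is arbitrarily small.*

One remedy is to count only the smaller score of each pair, as Zhao and Sun do [6]. Overlap is then impossible.

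## 5 Conclusions and Limitations

The error bounds depend on the fitted model only through (2) and the monotonicity and range of the scores. They therefore hold for any estimator with those properties.

**Limitations.** (1) We prove the FDR clauses of [1] with their two implicit properties, since the printed version is false. (2) The estimator of the pooled scalars is unspecified in [1]. Its $O(1/N)$ stability is an input here, as it is there. (3) We do not claim that the exponent $1/3$ is optimal. We also do not treat the kernel-decay variant in the appendix of [1], which is not part of its Theorem 2.

## Appendix A: Assumptions

**Assumption 1 (Nulls).** The counts are independent, and each null count is uniform on $\{0,\dots,m_i\}$.

**Assumption 2 (Regular fit).** The Gram matrix satisfies $\|K\|_{\rm op}=O(1)$, and $L,L_b,\gamma$ are constants. Put
$$d_j=P_{1,j}-P_{0,j},\qquad f_j=P_{0,j}+(1-\hat\alpha_j)d_j,\qquad r_j=d_j/f_j.$$
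There are constants $c_1\in(0,1]$ and $c_2$ with $f_j\ge c_1$ and $|r_j|\le c_2$. A null flip moves $\bar\alpha$ and $\hat b$ by $O(1/N)$.

**Assumption 3 (Boundary density).** Let $N_\partial(w)$ count the nulls with at least one score within $w$ of $\hat t$. Then $\mathbb EN_\partial(w)\le\rho wN$.

Each of (a) and (c) uses this at a single width. In [1] it is imposed for $w\le\underline s/2$. Since $N_\partial\le N$, it extends to larger widths with $\rho$ replaced by $\max(\rho,2/\underline s)$.

**Assumption 4 (Threshold stability).** For every null $i$, $|\hat t^{(i)}-\hat t|\le C_0\delta$.

**Assumption 5 (Ranking stability).** Whenever the conditioning event has positive probability,
$$\Pr(B_{(j)}=1\mid S_j=s,\ J<j)\le s/j+\rho_0\delta.$$

The hypothesis in [1] is $|\Pr(B_{(j)}=1\mid\mathcal F_j)-S_j/j|\le\rho_0\delta$ at the visited ranks, for a backward filtration to which $S_j$ is adapted. When $J$ is a stopping time, $\{S_j=s,\ J<j\}\in\mathcal F_j$. Averaging over this event gives Assumption 5.

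The discrimination assumption of [1] is not needed.

## Appendix B: Proof of Theorem 1

**Step 1: The flip identity.** By Assumption 1, a null flip preserves the law of the counts. Hence
$$\mathbb EF=\mathbb EF^{(i)}\qquad(i\in\mathcal H_0).\tag{4}$$
Put $X_i(t)=\mathbf 1(T_i\le t)-\mathbf 1(\tilde T_i\le t)$ and $D(t)=\sum_{i\in\mathcal H_0}X_i(t)$. Since $\tilde V\le A(\hat t)\le\tau R$,
$$V\le\tau R+D(\hat t).\tag{5}$$

**Step 2: Threshold stability, part (a).** For a null $i$, identity (4) gives
$$2\,\mathbb EX_i(\hat t)=\mathbb E\big[X_i(\hat t)+X_i^{(i)}(\hat t^{(i)})\big].$$
The bracket is at most $1$, because its terms can equal $1$ only when $k_i<m_i/2$ and $k_i>m_i/2$ respectively. The flip exchanges $T_i-\hat t$ and $\tilde T_i-\hat t$ up to an error $w=(1+C_0)\delta$. So the bracket vanishes unless $i$ is counted in $N_\partial(w)$. Summing gives $\mathbb ED(\hat t)\le\frac12\rho wN$, and (5) proves (a).

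**Step 3: Ranking stability, part (b).** Let $Q_j=(j-S_j)/(1+S_j)$ and $\phi(x)=\min(1,\tau x)$. When $\hat t<u$ we have $V=J-S_J$ and $\tilde V=S_J$, so (3) gives $\mathrm{FDP}\le\phi(Q_J)$. Thus
$$\mathrm{FDR}\le\pi+\mathbb E\phi(Q_n)+\sum_{j=1}^n\mathbb E\big[\mathbf 1(J<j)\,(\phi(Q_{j-1})-\phi(Q_j))\big].\tag{6}$$
The total $S_n$ is $\mathrm{Bin}(n,\frac12)$ whatever the ranking. Therefore $\mathbb E\phi(Q_n)\le\tau2^{-n}\sum_{s=0}^{n-1}\binom n{s+1}\le\tau$.

Condition on $\{S_j=s,\ J<j\}$. If $s=0$, the increment in (6) is nonpositive. If $s\ge1$, then $Q_{j-1}$ equals $x=j/s-1$ when $B_{(j)}=1$ and $y=j/(s+1)-1$ otherwise. Moreover $Q_j=\frac sjx+(1-\frac sj)y$. By Assumption 5 and concavity of $\phi$, the mean increment is at most $\rho_0\delta\,(\phi(x)-\phi(y))$. Now
$$\phi(x)-\phi(y)\le\frac{\tau j}{s(s+1)},$$
which is at most $4/j$ if $s\ge\sqrt\tau j/2$. For any $s\ge1$, the left side vanishes unless $\tau y<1$. In that case $j/(s+1)<2/\tau$, and the right side is at most $2\tau j/(s+1)^2\le8/(\tau j)$. Substituting these bounds in (6) proves (b).

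**Step 4: No stability hypothesis, part (c).** For distinct nulls $i,j$, bound (2) gives
$$\int|X_i+X_i^{(i)}|\,dt\le2\delta,\qquad\int|X_j^{(i)}-X_j|\,dt\le2\delta.$$
By (4),
$$2\,\mathbb E\!\int X_iX_j\,dt=\mathbb E\!\int\big[(X_i+X_i^{(i)})X_j+X_i^{(i)}(X_j^{(i)}-X_j)\big]\,dt\le4\delta.$$
Also $\int X_i^2\,dt=|T_i-\tilde T_i|\le1$. Hence $\mathbb E\int D^2\,dt\le N+2\delta N^2$.

Each $X_i$ has a single sign and jumps only at its own two scores. So $D(\hat t)\le D(t)+N_\partial(w)$ whenever $|t-\hat t|\le w$. Average over this window and apply Cauchy–Schwarz:
$$\mathbb ED(\hat t)\le\rho wN+\Big(\frac1{2w}\,\mathbb E\!\int D^2\,dt\Big)^{1/2}\le N\Big(\rho w+\sqrt{\frac{\delta+1/N}{w}}\Big).$$
Taking $w=(\delta+1/N)^{1/3}$ and using (5) proves (c).

**Step 5: Flip-invariant scores, part (d).** When $\delta=0$, flipping a null $i$ only exchanges $T_i$ and $\tilde T_i$. It fixes $u$ and the set of scores. Let $t^*$ be the largest score $t<u$ with
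$$A(t)\le\tau(1+R(t)),\tag{7}$$
or $-\infty$ if there is none. The weights $F_i=\mathbf 1(\tilde T_i\le t^*)/(1\vee A(t^*))$ sum to at most $1$.

Suppose $i$ is null and $T_i\le\hat t<u$. Then $\tilde T_i\ge u$, so on $[T_i,u)$ the flip replaces $(A,R)$ by $(A+1,R-1)$. This turns (7) into (3). Hence $(t^*)^{(i)}=\hat t$ and $F_i^{(i)}=1/(1+A(\hat t))\ge1/(\tau R)$. By (4),
$$\mathbb E[\mathrm{FDP}\cdot\mathbf 1(\hat t<u)]\le\tau\sum_{i\in\mathcal H_0}\mathbb EF_i^{(i)}=\tau\sum_{i\in\mathcal H_0}\mathbb EF_i\le\tau.$$
The overlap event contributes at most $\pi$, which proves (d).

**Step 6: The displacement, part (e).** Let $\psi$ be the derivative of $\gamma\operatorname{dist}(\cdot,[0,1])^2$. It is nondecreasing and $2\gamma$-Lipschitz. With $z_j=r_j+\psi(\hat\alpha_j)$, the first-order condition for (1) is
$$2\lambda(\hat\alpha-\bar\alpha\mathbf 1)=-Kz.\tag{8}$$
Flip a null $i$. Use primes for the new values and $\Delta$ for the changes, and put $h=\Delta\hat\alpha-\Delta\bar\alpha\,\mathbf 1$. Then $2\lambda h=-K\Delta z$. Since $K^2\preceq\|K\|_{\rm op}K$,
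$$2\lambda\|h\|_2^2\le-\|K\|_{\rm op}\langle\Delta z,h\rangle.\tag{9}$$
If $d_jd_j'\ge0$, use the exact identity $\Delta r_j=r_jr_j'\,\Delta\hat\alpha_j+P_{0,j}\Delta d_j/(f_jf_j')$. Otherwise use $|\Delta r_j|\le|\Delta d_j|/c_1$. In both cases
$$\Delta z_j=q_j\Delta\hat\alpha_j+e_j,\qquad0\le q_j\le c_2^2+2\gamma,\qquad|e_j|\le|\Delta d_j|/c_1^2.$$
Insert this in (9) and drop the nonpositive term $-\sum_jq_jh_j^2$. Cauchy–Schwarz gives
$$\|h\|_2=O(1/\lambda)\,\big(\sqrt N\,|\Delta\bar\alpha|+\|\Delta d\|_2\big).$$
Here $|\Delta d_i|\le1$, and $|\Delta d_j|\le|\Delta\hat b|$ for $j\ne i$. To see the latter, note that $\partial_bP_1$ is the covariance, under $p\sim\mathrm{Beta}(a,b)$, of $\log(1-p)$ with a binomial probability in $[0,1]$. So $|\partial_bP_1|\le\mathbb E|\log(1-p)|\le1$, the last bound holding because the Beta density is decreasing.

The factor in parentheses is therefore $O(1)$. Thus $\|\Delta\hat\alpha\|_\infty\le\|h\|_2+|\Delta\bar\alpha|=O(1/\lambda+1/N)$, which proves (e). ∎

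**Remark 1 (The event $\mathcal G$).** Theorem 1 needs no estimate of $\Pr(\mathcal G^c)$, but one follows from the filtration form of ranking stability. Let $\eta=(1-\sqrt\tau)/6$ and $\theta\in(0,1]$, and suppose $\rho_0\delta\le\theta\eta$. Then
$$\Pr(\mathcal G^c)\le\Pr(J<\theta n)+2e^{-2\eta^2\theta^2n}.$$
We use the maximal Azuma–Hoeffding inequality: a martingale with $n$ increments, each in a predictable interval of length $\ell$, ever falls $\eta$ below its start with probability at most $e^{-2\eta^2/(n\ell^2)}$.

The backward increments of $S_j/j$ are $(S_j/j-B_{(j)})/(j-1)$. Keep those with $J<j$ and $j-1\ge\theta n$. Each has range at most $1/(\theta n)$, and their conditional means total at least $-\eta$ over any stretch. Apply the inequality to their centered sum and to $S_n/n-\frac12$. Outside the two exceptional events, $J\ge\theta n$ implies $S_j/j\ge\frac12-3\eta=\sqrt\tau/2$ for all $j>J$.

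## Appendix C: Proof of Proposition 1

**Step 1: An ordering that inflates the FDR.** Take 26 nulls with $m_i=1$. Each has a low score $\mathsf l$ and a high score $\mathsf h$, and a fair coin decides which is $T_i$. Take 224 alternatives whose count is always $0$, and write $*$ for their observed scores. Arrange the scores increasingly in 13 blocks, each containing two nulls:
$$\text{block }1:\ \ \mathsf l\ \mathsf h\ {*}^{19}\ \mathsf l\ {*}\ \mathsf h,\qquad\text{block }2:\ \ \mathsf l\ \mathsf l\ {*}^{6}\ \mathsf h\ \mathsf h,\qquad\text{blocks }3,\dots,13:\ \ \mathsf l\ \mathsf l\ {*}^{18}\ \mathsf h\ \mathsf h.$$
The mirror scores of the alternatives come last. There $R\le250$ and $A\ge26$, so (3) fails.

In block $v\ge2$ we have $R(t)\le20v-10$ and $1+A(t)\ge2v-1$, so (3) requires equality in both. This occurs exactly when both nulls of the block have count $0$ and $t$ is the last star of the block. At such a cutoff, $\mathrm{FDP}=2v/(20v-10)\ge0.104$. The twelve blocks are independent, so
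$$\mathrm{FDR}\ge0.104\,\big(1-(3/4)^{12}\big)>0.1007.$$
The nineteenth star always satisfies (3), so $J\ge1$. If the next $\mathsf l$ satisfies (3), so does the star after it, while the following $\mathsf h$ never does. Hence the cutoff is always a star.

**Step 2: A surface with this ordering.** Fix $a=\frac12$, $\hat b=2$ and $\bar\alpha=\frac12$. On the logit scale, the choice of $\alpha_i$ translates the two scores of hypothesis $i$ by an arbitrary amount. Their gap is $\ln4$ for a null. For an alternative with budget $M$, it is $\sum_{v=0}^{M-1}\ln\frac{v+2}{v+1/2}$, which diverges with $M$. So for large $M$, some $\alpha^\dagger\in(0,1)^{250}$ gives the required strict ordering, with all scores below $\frac12$.

**Step 3: A kernel whose fit approaches this surface.** Add $Q$ alternatives that always have $(k,m)=(1,2)$. Their two scores coincide, and folding does not change their likelihoods $P_0=1/3$ and $P_1=8/35$. At $\alpha=\frac12$, their score exceeds $\frac12$ and their residual $r_0$ is negative.

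Give $K$ unit diagonal, the entry $(\alpha_i^\dagger-\frac12)/(30\sqrt Q)$ between original hypothesis $i$ and each added one, and zeros elsewhere. Then $\|K-I\|_{\rm op}\le\sqrt{250}/60<\frac12$, so $K$ is positive definite. Choose $\lambda$ so that $\xi:=1/(2\lambda)=30/(|r_0|\sqrt Q)$. With common values $\alpha_*,z_*$ at the added hypotheses, (8) reads
$$\alpha_i=\tfrac12+(\alpha_i^\dagger-\tfrac12)\frac{z_*}{r_0}-\xi z_i,\qquad\alpha_*=\tfrac12-\xi z_*-\frac{\xi^2|r_0|}{900}\sum_{i\le250}(\alpha_i^\dagger-\tfrac12)z_i.$$
At $\xi=0$ this system has the solution $(\alpha^\dagger,\frac12)$, and its Jacobian there is triangular with unit diagonal. The implicit function theorem gives solutions converging to this point as $Q\to\infty$. By strict convexity of (1), they are the fitted surfaces.

This holds for each of the $2^{26}$ null configurations and for both the raw and the folded likelihoods. So $\delta\to0$, and for large $Q$ every configuration has the ordering of Step 1. The added scores come last, where $A=R$ and (3) fails.

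Assumptions 1 and 2 hold by construction. Assumption 3 holds because the null scores stay a fixed distance from the stars. The discrimination assumption of [1] holds with increment $\ln4$. Finally, the ranked $B_{(j)}$ are independent fair coins. The ranking defects of [1] therefore vanish for its filtration $\sigma(\alpha^\circ,S_j,B_{(j+1)},\dots,B_{(n)})$, with $\alpha^\circ$ flip-invariant. Its printed bounds would give $\mathrm{FDR}\le0.1$ for the folded rule and $\mathrm{FDR}\le0.1+o(1)$ for the plug-in. Step 1 contradicts both. ∎
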